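\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}

\title{\LARGE\bf Arbitrarily Rare Sensing Faults Can Collapse the Throughput of Dynamic Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic routing directs traffic toward routes that sensors report as uncongested. For two parallel links, the known throughput guarantees under recurrent sensing faults tend to the capacity as the faults become rare. We show that no such guarantee holds for general networks. We consider acyclic networks with first-in-first-out links, piecewise-linear flow functions, and logit route choice based on fixed costs and observed densities. The conclusions are as follows. (i) If routes are chosen at departure, then for every $\varepsilon>0$ there is a network with three origin-destination pairs that, with perfect sensors, is stable from every initial condition at every demand below capacity. Yet if two particular sensors recurrently fail together, however rarely, its traffic diverges almost surely from every initial condition at every demand above $\varepsilon$ times capacity. (ii) The example uses two consecutive links of equal capacity. The collapse survives spare capacity of the order of the joint fault probability. (iii) With one origin-destination pair and rerouting at every node, the loss from rare faults is at most linear in their probability, and it is zero if no minimum cut has a backward link.
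\end{abstract}

\section{Introduction}

Route guidance depends on sensors, and sensors fail. A routing rule is usually designed and validated with perfect measurements, on the premise that sufficiently reliable sensors will deliver nearly the same performance. If this premise is right, resilience is a matter of maintenance. If it is wrong, even a proof of global stability for the nominal system gives no assurance about the deployed one.

Xie and Jin \cite{XJ} formulated the question for two parallel links with logit routing. In their model, sensors fail and recover according to a Markov chain, and a failed sensor reads zero. They call the supremum of the stable demands the \emph{resilience score}. For identical links of total capacity one, they bound it from below by $1/(1+p_2+p_3)$, where $p_2+p_3$ is the probability that exactly one sensor is faulty. Thus rare faults cost little, and perfectly correlated faults cost nothing. They leave general networks for future work.

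In this paper, we show that both conclusions can fail in a general network, by an arbitrarily large factor. We construct a network on which logit routing with perfect sensors attains the full capacity from every initial condition. In particular, the network recovers from any finite sequence of faults. Under recurrent faults of two sensors, the same network has a resilience score of at most $\varepsilon$ times its capacity. One network serves for all sufficiently small fault probabilities, so the score is discontinuous at zero. Travelers may take any path, and the collapse occurs even if the network starts empty.

The construction departs from the model of \cite{XJ} in several ways. It has three origin-destination (OD) pairs. Links have lengths and fixed costs, and some links are very short. The flow function reaches capacity at a finite density. Travelers keep the route chosen at departure, a distinction that does not arise on parallel links. Finally, two of the capacities are exactly equal; Section~\ref{sec:spare} shows how far this can be relaxed.

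The closest earlier work besides \cite{XJ} is that of Tang and Jin \cite{TJ}, who give sufficient stability conditions for monotone single-OD networks under Markovian disruptions. With perfect sensors, throughput-optimal feedback policies are given in \cite{CLS,XJ2}. Route recommendations are known to cause oscillations or unserved demand without any faults \cite{BP,TKF}, and first-in-first-out (FIFO) queueing networks with cycles can be unstable at light load \cite{Bramson}. Stability of a queueing network can also depend on the service and interarrival distributions beyond their means \cite{DHV}. In our example, by contrast, the nominal system is throughput-optimal, the physical dynamics are never perturbed, and the measurements are correct for all but an arbitrarily small fraction of the time.

The mechanism is as follows. When a saturated link feeds a link of the same capacity, the second link cannot work off any extra traffic. Faults send it a trickle of such traffic, and it accumulates a backlog. However small this backlog is relative to the other queues, it makes travelers prefer a detour. They commit to the detour before waiting in the first link, so many of them choose it before any congestion on it becomes visible. The detour crosses many parallel routes of the main OD pair and blocks them for a long time. This saturates the first link again, at a larger scale. Without faults, the backlog is never replenished and the cycle stops.

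The argument uses several known ideas: herding on outdated information \cite{Mitz}, the zigzag route of the Braess graphs \cite{Rough}, cycles of growing size \cite{KS,RS,Bramson}, and fluid limits \cite{RS,DM}. Our positive result on rerouting uses the observation that congested links form a draining cut. This observation appears in \cite{Senge} for the fault-free instantaneous dynamic equilibria of \cite{GHS}.

Section~\ref{sec:model} defines the model. Section~\ref{sec:stability} states and proves the main theorem. Section~\ref{sec:resilience} studies the effects of spare capacity and of rerouting, and Section~\ref{sec:concluding} lists open questions.

\section{Network flow model with sensing faults}\label{sec:model}

Consider a finite acyclic directed graph. Link $e$ has a capacity $F_e>0$, a length $\ell_e>0$, and a fixed cost $\tau_e\ge0$. At density $x_e$ it holds the mass $q_e=\ell_ex_e$. With inflow $U_e$, it evolves by
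\begin{equation}\label{flow}
\ell_e\dot x_e=U_e-f_e(x_e),\qquad f_e(x_e)=F_e\min\{x_e,1\}.
\end{equation}
This is the sending function of the cell transmission model, also used in \cite{TJ}. Storage is unlimited. Traffic is a fluid, although we speak of vehicles.

A \emph{mode} specifies which sensors are faulty, and in mode $1$ none is. The observed density $\hat x_e$ is zero if the sensor of $e$ is faulty and is $x_e$ otherwise. The mode follows an irreducible finite-state Markov chain whose transition rates $\lambda_{s,s'}$ do not depend on the traffic. Its stationary probabilities are $p_s$. When two sensors are fault-prone, we number the modes as in \cite{XJ}: exactly one is faulty in modes $2$ and $3$, and both are faulty in mode $4$. The chain may use only some of these modes.

OD pair $i$ has demand $\alpha_i\eta$, where the $\alpha_i>0$ are fixed and $\eta>0$ is the demand level. Its route set $\mathcal R_i$ consists of \emph{all} paths from its origin $o_i$ to its destination $d_i$. Route $r\in\mathcal R_i$ admits traffic at rate
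\begin{equation}\label{logit}
u_r=\alpha_i\eta\,\frac{e^{-c_r}}{\sum_{r'\in\mathcal R_i}e^{-c_{r'}}},
\qquad c_r=\sum_{e\in r}(\tau_e+\beta\hat x_e),
\end{equation}
where $\beta>0$. We call $c_r$ the cost of $r$ and $e^{-c_r}$ its weight. Except in Section~\ref{sec:reroute}, vehicles keep their routes. They leave each link in the order in which they entered it.

An initial condition consists of the mode, the densities, and the routes and order of the vehicles on each link. For each path of the mode, the traffic trajectory exists and is unique; see the Appendix.

Write $|x|=\sum_ex_e$. As in \cite{XJ}, the network is \emph{stable} if there is $Z<\infty$ such that, for every initial condition,
\begin{equation}\label{stable}
\limsup_{t\to\infty}\frac1t\int_0^t\mathrm E|x(t')|\,dt'\le Z .
\end{equation}
The \emph{resilience score} $\eta^*$ is the supremum of the stable demand levels. The \emph{capacity} $C$ is the largest level at which the demand can be assigned to routes without exceeding any $F_e$. For $\eta>C$, the total mass grows linearly under any routing.

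\section{Stability analysis}\label{sec:stability}

This section establishes the following result.

\begin{thm}\label{main}
Let $\beta>0$, and let $K\ge8$ be an integer. In the model of Section~\ref{sec:model}, there is a network with three OD pairs, two fault-prone sensors, and capacity $C>K$ that has the following properties.
\begin{enumerate}
\item Without faults, for every $\eta<C$ there is $Z<\infty$ such that $\limsup_{t\to\infty}|x(t)|\le Z$ from every initial condition. Hence $\eta^*=C$.
\item For every mode process with $p_4>0$ and $p_1\ge1-1/(128K)$, every $\eta\ge3$, and every initial condition,
\[
|x(t)|\to\infty\quad\text{almost surely},\qquad
\liminf_{t\to\infty}\frac{\mathrm E|x(t)|}{t}>0 .
\]
Hence $\eta^*\le3<3C/K$.
\end{enumerate}
\end{thm}

Part 2 covers both independent and perfectly correlated failures of the two sensors. It requires no lower bound on the frequency or the mean duration of the faults.

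\subsection{Construction of the network}

The demands of the three pairs are $\eta$, $\alpha\eta$ and $\alpha\eta$. Set
\[
\alpha=\frac1K,\qquad b=\frac1{8K},\qquad \Lambda=4000K^4,\qquad k=4K^2\Lambda,\qquad \nu=\frac Kk=\frac1{4K\Lambda},
\]
\[
\tau_w=2\beta+\ln\frac{32}b,\qquad \tau_3=\tau_w+5\beta+\ln8,\qquad
h_0=\alpha e^{-\tau_3-3\beta},\qquad \bar x=\frac{2+1/\beta}{b}.
\]
Choose $\delta,\epsilon>0$ so small that
\begin{equation}\label{small}
16K(k+1)^2\delta+3K(k+1)\epsilon\le\frac{\nu b}{16},\qquad \epsilon\le\frac{h_0}8 .
\end{equation}
The last parameter, $\tau$, is chosen in (P4) below. Table~\ref{tab:links} lists the links. The fault-prone sensors are those of $m$ and $y$.

\begin{table}[hbt]
\centering
\caption{Links of the network. The node $v_0$ is $v$.}\label{tab:links}
\begin{tabular}{@{}llccc@{}}
\toprule
Link & Endpoints & Capacity & Length & Fixed cost\\ \midrule
$m$ & $u\to u'$ & $1$ & $1$ & $0$\\
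$w$ & $o_2\to v$ & $b$ & $b$ & $\tau_w$\\
$y$ & $v\to z$ & $b$ & $b$ & $0$\\
corridor link $a_j$, $0\le j\le k$ & $v_j\to v_j'$ & $2\nu$ & $\delta$ & $0$\\
ramp $g_j$, $1\le j\le k$ & $o_1\to v_j$ & $\nu$ & $\delta$ & $\tau$\\ \midrule
connectors & $o_3\to v$ & large & $1$ & $\tau_3$\\
 & $v_{j-1}'\to v_j$, $1\le j\le k$ & large & $1$ & $\tau$\\
 & $o_1,o_2,v,z\to u$ & large & $1$ & $0$\\
 & $u'\to d_1,d_2,d_3$ & large & $1$ & $0$\\
 & $v_j'\to d_1$, $1\le j\le k$ & large & $1$ & $0$\\
 & $z,v_k'\to d_2$ and $o_3\to d_3$ & large & $1$ & $0$\\ \bottomrule
\end{tabular}
\end{table}

The connector capacities are chosen in topological order, each at least twice the largest inflow that the connector can receive when $\eta\le2K$. All connector densities then fall to at most $1$, within a time bounded in terms of the initial mass, and stay there. We always assume that this time has passed.

Omitting connectors, the routes are the following.
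\begin{itemize}
\item Pair 1 has $(m)$ and $(g_j,a_j,\dots,a_{j'})$ for $1\le j\le j'\le k$.
\item Pair 2 has $(m)$, $(w,y)$, $(w,m)$, $(w,y,m)$, and the \emph{detour} $(w,a_0,\dots,a_k)$.
\item Pair 3 has its direct connector, $(m)$, and $(y,m)$.
\end{itemize}

Let $\mathcal B=\{m,w,g_1,\dots,g_k\}$. Every route of pairs 1 and 2 meets $\mathcal B$, so $(1+\alpha)C\le K+1+b$. Equality is attained as follows. Pair 1 sends $\nu$ on each route $(g_j,a_j)$, pair 2 sends $b$ on $(w,y)$, both send the rest on $(m)$, and pair 3 uses its direct connector. We call this the \emph{reference assignment}; it loads each link of $\mathcal B$ exactly to capacity. Thus $K<C<2K$. It suffices to consider $\eta\le C$, so that $\alpha\eta\le2$.

Comparing weights in \eqref{logit} gives four properties. They hold in every mode unless a mode is specified.
\begin{itemize}
\item[(P1)] If $x_w\ge\hat x_m$, the admission rate of $w$ is at most $4e^{2\beta-\tau_w}=b/8$ times that of route $(m)$ of pair 2. In particular, it is at most $b/4$.
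\item[(P2)] Routes $(w,m)$ and $(w,y,m)$ together admit at rate at most $e^{-\beta x_w}$. This also follows by comparison with $(m)$.
\item[(P3)] Pair 3 sends flow at rate at most $b/4$ toward $v$. In mode 4, if $\eta\ge3$, its route $(y,m)$ admits at rate at least $h_0$.
\item[(P4)] At most a fraction $\epsilon$ of the vehicles admitted to $g_j$ continue to $a_{j+1}$. While $x_y\le\bar x$, at most a fraction $\epsilon$ of those admitted to $w$ take the detour. In mode 4, at most a fraction $\epsilon$ of pair 1 takes a ramp.
\end{itemize}
The three fractions in (P4) are bounded by $ke^{\beta-\tau}$, $e^{\beta(\bar x+1)-\tau}$ and $k^2e^{2\beta-\tau}$. We choose $\tau$ so that each is at most $\epsilon$.

We also need a consequence of FIFO. The mass ahead of a vehicle in $w$ decreases at rate $b$ while it exceeds $b$. Therefore the vehicles in $w$ at time $t$ have left by time $t+x_w(t)$, except possibly for those within the first $b$ units of the queue. If a class of vehicles is admitted to $w$ at rate at most $e^{-\beta x_w}$, its mass in $w$ is thus eventually at most
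\begin{equation}\label{class}
b+\int_0^\infty e^{-\beta t}\,dt=b+1/\beta .
\end{equation}

\subsection{Proof of stability without faults}\label{sec:nominal}

Fix $\eta<C$ and an initial condition. The main task is to show that $y$ cannot keep a large backlog.

\emph{Step 1: eventually $x_w\le x_m+2$.}
Let $\tilde x_m$ be $x_m$ plus the mass on the connector $o_2\to u$, and let $\phi$ be the admission rate of route $(m)$ of pair 2. Then $\dot{\tilde x}_m\ge\phi-1$. If $x_w\ge\tilde x_m+1$, then (P1) gives $\dot x_w\le\phi/8-1$ and $\phi\ge\alpha\eta/2$. So $x_w-\tilde x_m$ decreases at a rate bounded away from zero while it is at least $1$. The claim follows since $\tilde x_m\le x_m+1$.

\emph{Step 2: the extra inflow to $y$ is offset.}
Let $h$ be the admission rate of route $(y,m)$ of pair 3. Call a vehicle of pair 2 \emph{diverted} if it uses $w$ but not $y$, and let $\rho$ be the admission rate of diverted vehicles. Comparison with the direct connector gives $h\le\alpha\eta e^{\beta-\tau_3-\beta x_m}$. Deleting the detour from \eqref{logit} can only decrease $\rho$. Hence, once Step 1 applies,
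\begin{equation}\label{rho}
\rho\ge\alpha\eta\,\frac{e^{-\tau_w-\beta(x_w+x_m+2)}}{e^{-\beta x_m}+3e^{-\beta x_w}}
\ge\frac{\alpha\eta}4e^{-\tau_w-4\beta-\beta x_m}.
\end{equation}
By the choice of $\tau_3$, we then have $h\le\rho/2$ and $h\le e^{-\beta x_w}$.

From this time on, tag a fraction $h/\rho$ of the diverted vehicles as they are admitted. Let $R$ be the tagged mass in $w$; by \eqref{class}, $R\le b+1/\beta$. Let $G$ be $q_y$ plus the mass bound for $y$ on the connector $o_3\to v$. If $\sigma\ge0$ is the rate at which untagged diverted vehicles leave $w$, then
\[
\frac d{dt}(G-R)=f_w(x_w)-f_y(x_y)-\sigma .
\]
When $G-R>b+1$, we have $x_y>1$, so this derivative is at most $-\sigma$. There are two cases.
\begin{itemize}
\item[(A)] Eventually $G-R\le b+1$. Then eventually $x_y\le\bar x$.
\item[(B)] $G-R>b+1$ at all later times. Then $x_y$ is bounded and $\int\sigma<\infty$. At least half of the diverted vehicles are untagged, so $\int\rho<\infty$.
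\end{itemize}
Below, $O(1)$ denotes a bound that holds for all large $t$. In case (A), it is independent of the initial condition.

\emph{Step 3: the corridor densities are $O(1)$.}
Consider the vehicles that use more than one corridor link. By (P4) and FIFO, in either case they leave $w$ and the ramps at total rate at most $\epsilon(b+K)\le\nu/2$, apart from a finite total mass. Suppose that $a_0,\dots,a_{j-1}$ hold $O(1)$ mass. Then the inflow to $a_j$ over any late interval $[t,t']$ is at most $\frac32\nu(t'-t)+O(1)$. Since $a_j$ discharges at rate $2\nu$ whenever $x_{a_j}\ge1$, we get $x_{a_j}=O(1)$. The claim follows by induction on $j$.

\emph{Step 4: a Lyapunov function.}
For $e\in\mathcal B$, let $Q_e$ be the mass in the network that has yet to complete its passage through $e$. Then $Q_e=q_e$ for $e\ne m$. Also $Q_m=q_m+O(1)$, by (P2), \eqref{class}, and the bound on $x_y$. For $V=\sum_{e\in\mathcal B}Q_e^2/(2\ell_e)$, this gives
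\[
\dot V\le\sum_ru_r\sum_{e\in r\cap\mathcal B}x_e-\sum_{e\in\mathcal B}F_ex_e+O(1).
\]
Under the logit distribution, the mean cost exceeds the minimum cost by at most the logarithm of the number of routes. Every route has cost at least $\beta\sum_{e\in r\cap\mathcal B}x_e$. By Steps 2 and 3, equality holds up to $O(1)$ for the routes of the reference assignment. Comparing with that assignment, scaled by $\eta/C$, we obtain
\begin{equation}\label{drift}
\dot V\le-\Big(1-\frac\eta C\Big)\sum_{e\in\mathcal B}F_ex_e+O(1).
\end{equation}
Hence $V=O(1)$. In particular $x_m$ is bounded, and \eqref{rho} rules out case (B). All the bounds are therefore independent of the initial condition, which proves part 1.\hfill$\square$

\subsection{Proof of instability under faults}\label{sec:faulty}

Fix $3\le\eta\le C$ and a mode process as in part 2. Write $\bar p=1-p_1\le b/16$, and define
\[
M=\max\{x_m,\ x_w,\ x_y,\ x_{g_1}+x_{a_1},\ \dots,\ x_{g_k}+x_{a_k}\}.
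\]
A state is \emph{$L$-loaded} if $q_{a_0}=L$, $M\le\Lambda L$, and all connector densities are at most $1$. We will show that a loaded state leads to one at least twice as large, and that faults can create a loaded state from any initial condition.

\emph{Fluid limits.}
Take numbers $L_n\to\infty$ and trajectories whose initial densities are $O(L_n)$, and bounded on connectors. Divide time and mass by $L_n$. The densities, the cumulative flows of each route, and the occupation times of the modes are uniformly Lipschitz. A subsequence therefore converges uniformly on bounded intervals. We keep the same notation for the limit.

In the limit, connectors are empty and a link with positive density discharges at capacity. The content of $w$ at time $t$ leaves during $[t,t+x_w(t)]$. A positive limiting difference of densities corresponds to a cost difference of order $L_n$. So, in each mode, a route receives no traffic while its sum of observed densities exceeds that of another route of the same pair. We call the limit \emph{typical} on an interval if each mode $s$ occupies a fraction $p_s$ of every subinterval.

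\begin{lem}\label{basic}
Every fluid limit has the following properties.
\begin{itemize}
\item[(a)] Link $w$ admits traffic only while $x_w\le x_m$, and $g_j$ only while $x_{g_j}+x_{a_j}\le x_m$. Routes $(w,m)$ and $(w,y,m)$ admit only while $x_w=0$. The detour admits only while $x_{a_0}\le x_y$.
\item[(b)] $x_m$ and $M$ grow at rate at most $2\eta\le4K$.
\item[(c)] While $x_w-x_m$ is positive, it decreases at rate at least $1/K$.
\item[(d)] Suppose that mode 1 occupies at least $7/8$ of every subinterval of some interval. There, while $x_m-x_w>x_y$, the difference $x_m-x_w$ decreases at rate at least $4\eta$.
\end{itemize}
\end{lem}

\emph{Proof}:
For (a), compare the detour with $(w,y)$, and compare each of the other routes with route $(m)$ of the same pair.

For (b), the inflow to $m$ is at most $2\eta+1$, so $\dot x_m\le2\eta$. By (P3), $\dot x_y\le1/4$. By (a), $x_w$ does not increase while it exceeds $x_m$. The same holds for $x_{g_j}+x_{a_j}$, because $g_j$ and $a_j$ have equal lengths and the inflow to $a_j$ from $a_{j-1}$ is at most the capacity of $a_j$.

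In (c), all of pair 2 takes $(m)$, so $\dot x_w=-1$ and $\dot x_m\ge\alpha\eta-1$. In (d), all of pair 2 enters $w$ during mode 1, so $\dot x_w\ge\frac78\alpha\eta/b-1=7\eta-1$. Now use (b).\hfill$\square$

\medskip
The next lemma is the source of the discontinuity. It needs a positive backlog in $y$, but no lower bound on that backlog.

\begin{lem}\label{herd}
In a fluid limit, let $P=x_w(T)>0$. Suppose that
\begin{itemize}
\item[(i)] $P\le x_m(T)$ and $\max\{M(T),x_{a_0}(T)\}\le16KP$;
\item[(ii)] the mass of detour vehicles in $w$ at time $T$ is at most $\epsilon P$;
\item[(iii)] on $I=(T,T+P)$, the limit is typical and $x_y>0$.
\end{itemize}
Then $T'=T+P+x_w(T+P)$ satisfies
\[
T'\le T+21KP,\qquad q_{a_0}(T')\ge\frac P{32K^2},\qquad M(T')<\Lambda q_{a_0}(T'),
\]
and the network is nonempty throughout $[T,T']$.
\end{lem}

\emph{Proof}:
Call a time \emph{good}, for the $n$th trajectory, if the mode is $1$ and every corridor link has unscaled density at most $1$. We first show that most of $I$ is good.

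A corridor link of density above $1$ discharges at rate $2\nu$, and its own ramp supplies at most $\nu$. So the time it spends above $1$ is at most $1/\nu$ times the sum of its mass at $T$ and its other inflow during $I$. Vehicles admitted to $w$ during $I$ do not leave $w$ during $I$. The sum in question therefore has three sources: the mass on the ramps and corridor at time $T$, the detour vehicles in $w$ at time $T$, and newly admitted ramp vehicles that use several corridor links. By (i), (ii) and (P4), it is at most $16K(k+1)\delta P+\epsilon P+2K\epsilon P+o(1)$ after scaling. Summing over the $k+1$ links, and using \eqref{small} and $\bar p\le b/16$, the times in $I$ that are not good have scaled measure at most $bP/8+o(1)$.

At good times, the unscaled cost of the detour is $\beta x_w$ plus a bounded term. Since $x_y>0$ and $x_w>0$ on $I$, the other three routes through $w$ then receive a vanishing share. So does route $(m)$ of pair 2 wherever $x_m>x_w$.

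Let $A(t)$ be the mass admitted to $w$ during $[T,t]$. On $I$ we have $\dot x_w=\dot A/b-1$ and $\dot x_m\ge\alpha\eta-\dot A-1$. By (i),
\[
x_m(t)-x_w(t)\ge\alpha\eta(t-T)-2A(t)/b .
\]
Suppose that $A(T+P)<\alpha\eta bP/4$. Then $x_m>x_w$ on the second half of $I$, so pair 2 enters $w$ at all good times there. This gives $A(T+P)\ge\alpha\eta(P/2-bP/8)$, a contradiction. Hence $A(T+P)\ge\alpha\eta bP/4$. At most $\alpha\eta bP/8$ of this mass is admitted at times that are not good. Thus the detour admits at least $\alpha\eta bP/8\ge3P/(64K^2)$ during $I$.

All these vehicles reach $a_0$ by time $T'$. Lemma~\ref{basic}(b) gives $x_w(T+P)\le20KP$, so $T'-T\le21KP$. During $[T,T']$, link $a_0$ discharges at most $42K\nu P\le P/(64K^2)$. This proves the bound on $q_{a_0}(T')$. It also shows that the network is nonempty on $[T+P,T']$, and $w$ is nonempty on $[T,T+P)$. Finally,
\[
M(T')\le16KP+84K^2P<125K^2P\le\Lambda q_{a_0}(T').\tag*{$\square$}
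\]

We now show that one loaded state produces a larger one.

\begin{lem}\label{grow}
There is $T_*<\infty$ with the following property. If a fluid limit is typical on $[0,T_*]$ and has $q_{a_0}(0)=1$ and $M(0)\le\Lambda$, then for some $T'<T_*$,
\[
q_{a_0}(T')>2,\qquad M(T')<\Lambda q_{a_0}(T'),
\]
and the network is nonempty throughout $[0,T']$.
\end{lem}

\emph{Proof}:
While $x_y>0$, pair 3 uses $y$ only during faults. By (P3),
\begin{equation}\label{ybound}
x_y(t)\le\Lambda+\bar pt .
\end{equation}
Let $T$ be the first time at which $x_{a_0}\le x_y$. No detour vehicles are admitted before $T$, and $w$ initially holds at most $b\Lambda$ of them. Hence $T\le(1+\Lambda)/(2\nu)$. For $t\le K\Lambda=1/(4\nu)$, we have $q_{a_0}(t)\ge1/2$, whereas $\delta x_y(t)\le\delta/(2\nu)<1/2$. Hence $T\ge K\Lambda$.

\emph{The ramps are blocked.}
Let $t\le T$. During $[0,t]$, link $a_0$ discharges a mass $2\nu t$ of detour vehicles, of which at most $k\delta M(t)$ remains in the corridor. Each $a_j$ discharges at most $2\nu t$ in total, and so at most $k\delta M(t)$ belonging to pair 1. By \eqref{small} and Lemma~\ref{basic}(b), the ramps together admit at most
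\[
k(k+1)\delta M(t)\le\frac{\Lambda+4Kt}{8K}\le\Lambda+\frac t2 .
\]
The rest of pair 1 enters $m$. Since $\eta\ge3$, we get $x_m(t)\ge\frac32t-\Lambda$. By Lemma~\ref{basic}(d) and \eqref{ybound}, $x_m(t)-x_w(t)\le\Lambda+\bar pt$. Therefore
\[
x_w(t)\ge t\qquad\text{for }8\Lambda\le t\le T .
\]
Put $P=x_w(T)\ge T$. Lemma~\ref{basic}(c) gives $P\le x_m(T)$. Moreover $x_{a_0}(T)=x_y(T)\le M(T)\le5KT$. The initial content of $w$ has left by time $\Lambda$, so $w$ holds no detour vehicles at time $T$. Thus conditions (i) and (ii) of Lemma~\ref{herd} hold.

\emph{Faults accumulate in $y$.}
During $(8\Lambda,T+P)$, link $w$ discharges at rate $b$. The vehicles that leave were admitted between times $0$ and $T$, while $x_w>0$. By Lemma~\ref{basic}(a), all of them enter $y$. By (P3), pair 3 adds flow at rate at least $p_4h_0$. Hence
\begin{equation}\label{key}
\dot q_y\ge b+p_4h_0-F_y=p_4h_0>0\qquad\text{on }(8\Lambda,T+P).
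\end{equation}
This verifies (iii). Lemma~\ref{herd} now gives the result, since $P/(32K^2)\ge\Lambda/(32K)>2$. As $P\le5KT$, we may take $T_*=106K^2(1+\Lambda)/\nu$.\hfill$\square$

\medskip
Two long faults suffice to create the first loaded state.

\begin{lem}\label{start}
Fix $H<\infty$. Consider trajectories with $|x(0)|\le H$ whose mode is
\begin{equation}\label{pattern}
4\text{ on }[1,L],\qquad 1\text{ on }[L+1,\tfrac32L],\qquad 4\text{ on }[\tfrac32L+1,2L],
\end{equation}
where $L=L_n\to\infty$. If their fluid limit is typical after time $2$, then it satisfies the hypotheses of Lemma~\ref{herd} with $T=2$ and $1/2\le P\le8K$.
\end{lem}

\emph{Proof}:
The limit starts empty, so $x_w\le x_m$ at all times and $M(2)\le8K$.

During the first fault, (P1) and (P3) bring the unscaled densities of $w$ and $y$ below $1$ within a bounded time. By (P4), the limit satisfies $1.7\le(1-\epsilon)\eta-1\le x_m(1)\le2\eta$. Hence $x_m\ge1.2$ on $[1,3/2]$.

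In unscaled terms, pair 3 therefore sends at most $b/4+o(1)$ toward $y$ during $[L,\frac32L]$. The quantity $G$ of Section~\ref{sec:nominal} is at most $b+1$ at time $L$, and above that level it increases only through these admissions. So the unscaled density of $y$ remains at most $2/b\le\bar x$ until time $\frac32L$. By (P4), the detour's share of the admissions to $w$ is at most $\epsilon$ up to that time, apart from a bounded initial mass.

In the limit, $x_y=0$ on $[0,3/2]$, so Lemma~\ref{basic}(d) gives $x_w(3/2)=x_m(3/2)\ge1$. On $[3/2,2]$, link $w$ admits nothing, since $x_w>0=\hat x_m$. Thus $P=x_w(2)\ge1/2$. Until time $2+P$, the inflow to $a_0$ is at most $\epsilon b<2\nu$. Conditions (i) and (ii) follow.

During $[3/2,2+P]$, link $y$ receives flow from $w$ at rate at least $(1-\epsilon)b$. During $[3/2,2]$, it also receives at least $h_0$ from pair 3. For $2\le t\le2+P$, we therefore have
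\begin{equation}\label{key2}
q_y(t)\ge h_0/2-\epsilon b(8K+1)\ge h_0/4 .
\end{equation}
This is (iii).\hfill$\square$

\medskip
\emph{Completion of the proof.}
Let $\theta_s(t,t')$ be the time spent in mode $s$ during $[t,t']$. There are $L_*,\kappa>0$ with the following property. Suppose that the state at time $t_0$ is $L$-loaded with $L\ge L_*$, and that
\[
|\theta_s(t_0,t_0+t)-p_st|\le L^{3/4}\qquad\text{for all $s$ and all }t\le T_*L .
\]
Then, at some time $t_1\in[t_0,t_0+T_*L]$, the state is $L'$-loaded with $L'\ge2L$, and $|x|\ge\kappa L$ on $[t_0,t_1]$. Indeed, counterexamples with $L_*=n$ and $\kappa=1/n$ would have a fluid limit contradicting Lemma~\ref{grow}.

Fix $H$, and let $\mathcal E_L$ be the event that the mode follows \eqref{pattern} and that
\[
|\theta_s(2L,2L+t)-p_st|\le(L+t)^{2/3}\qquad\text{for all $s$ and all }t\ge0 .
\]
The pattern has positive probability by irreducibility. Given the pattern, the second requirement has probability tending to one as $L\to\infty$, by the law of the iterated logarithm for finite Markov chains. So $\mathcal E_L$ has positive probability from every initial mode when $L$ is large.

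By Lemmas~\ref{start} and \ref{herd} and the same compactness argument, the following holds for all large $L$ and all initial conditions with $|x(0)|\le H$. On $\mathcal E_L$, the state is $L_0$-loaded at some time $t_0\in[2L,200K^2L]$, where $L_0\ge L/(100K^2)$.

Now iterate the property above to obtain times $t_n$ and levels $L_n$ with $L_{n+1}\ge2L_n$. We have $t_n+T_*L_n\le t_0+2T_*L_n=O(L_n)$. The errors in the occupation times at step $n$ are thus $O(L_n^{2/3})$, so the iteration never stops if $L$ is large. Since mass enters at a bounded rate, $t_n\to\infty$. Consequently $\liminf_t|x(t)|/t>0$ on $\mathcal E_L$, and Fatou's lemma gives $\liminf_t\mathrm E|x(t)|/t>0$.

Finally, let $\mathcal D=\{|x(t)|\to\infty\}$. We have shown that $\Pr(\mathcal D)\ge\pi_H>0$ from every initial condition with $|x(0)|\le H$. Outside $\mathcal D$, there is an integer $H$ such that $|x(n)|\le H$ for infinitely many integers $n$. At those times, the conditional probability of $\mathcal D$ given the past is at least $\pi_H$. By L\'evy's zero-one law, this conditional probability tends almost surely to the indicator of $\mathcal D$. Hence $\Pr(\mathcal D)=1$, which proves part 2.\hfill$\square$

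\section{Resilience analysis}\label{sec:resilience}

We now examine two remedies: widening the link that stores the effect of the faults (Section~\ref{sec:spare}), and letting travelers revise their routes (Section~\ref{sec:reroute}).

\subsection{Impact of spare capacity}\label{sec:spare}

\begin{prp}
In the network of Theorem~\ref{main}, raise the capacity of $y$ to $b+\xi$, where $0\le\xi\le b/2$. The capacity $C$ and part 1 of the theorem are unchanged.
\begin{enumerate}
\item Part 2 of the theorem remains true for those of its mode processes with $p_4h_0>\xi$.
\item If $\xi>b/4$, then for every mode process of the two sensors,
\[
\eta^*\ge\frac C{1+2C(1-p_1)} .
\]
\end{enumerate}
\end{prp}

\emph{Proof}:
The equality $F_y=b$ was needed only in \eqref{key} and \eqref{key2}. In \eqref{key}, the rate becomes $p_4h_0-\xi>0$. In \eqref{key2}, we lose at most $\xi(8K+1)<h_0/8$, because $p_4\le1/(128K)$. This proves the first claim.

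If $\xi>b/4$, then (P3) gives $x_y\le1$ eventually, whatever the faults. Step 3 of Section~\ref{sec:nominal} and the estimate $Q_m=q_m+O(1)$ then hold for every path of the mode, after a deterministic time that depends on the initial condition. A fault hides at most $x_m$ of the sum $\sum_{e\in r\cap\mathcal B}x_e$. So \eqref{drift} holds with the additional term $2\eta x_m\mathbf 1_{s\ne1}$.

As in \cite{XJ}, we average this term by a mode-dependent correction. By irreducibility, there are numbers $\psi_s$ with
\[
\sum_{s'}\lambda_{s,s'}(\psi_{s'}-\psi_s)=2\eta\big(1-p_1-\mathbf 1_{s\ne1}\big).
\]
The function $V+\psi_sQ_m$ is bounded below, and its drift is at most
\[
-\Big(1-\frac\eta C\Big)\sum_{e\in\mathcal B}F_ex_e+2\eta(1-p_1)x_m+O(1).
\]
Since $F_m=1$, Dynkin's formula gives \eqref{stable} whenever $2\eta(1-p_1)<1-\eta/C$.\hfill$\square$

\medskip
Thus, for any given fault process in part 2, the collapse occurs over an interval of capacities. Yet adding only $1/(16K)$ to the capacity of one link restores a guarantee of the same form as the two-link bound. Neither the capacity nor the nominal throughput distinguishes the two networks.

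\subsection{Impact of rerouting}\label{sec:reroute}

Consider any acyclic network with one OD pair of demand $\eta$, in which every link lies on a route. At each node, let the arriving flow be split among the outgoing links in proportion to the total logit weight of the paths to the destination that begin with each link. Any set of sensors may fail. The flow function may be that of \eqref{flow} or $F_e(1-e^{-x_e})$, so this setting contains the model of \cite{XJ}.

A cut partitions the nodes into an origin side and a destination side. Its capacity is that of the links from the first side to the second, and a link in the opposite direction is \emph{backward}. Here $C$ is the minimum cut capacity. Let $\Sigma=\sum_eF_e$ and $\bar p=1-p_1$. Choose $\gamma>0$ such that every link has capacity at least $\gamma$ and every non-minimum cut has capacity at least $C+\gamma$.

\begin{prp}
With one OD pair and rerouting at every node, suppose that $2\Sigma\bar p<\gamma$.
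\begin{enumerate}
\item The network is stable for every $\eta<C-2\Sigma\bar p$.
\item If no minimum cut has a backward link, it is stable for every $\eta<C$.
\item If some minimum cut has a backward link, and a mode in which all sensors fail has positive probability, then $\eta^*<C$.
\end{enumerate}
\end{prp}

\emph{Proof}:
Let $\eta<C$. Take a typical fluid limit and a time at which all its components are differentiable and $q\ne0$. Let $N$ be the set of nodes joined to the destination by a path of empty links, including the destination itself. Divide the links with head in $N$ into the empty ones, $E_0$, and the nonempty ones, $E_+$.

Links in $E_0$ have their tails in $N$, and their inflow equals their outflow. Links in $E_+$ discharge at capacity. A path from $N$ to the destination that starts with a link outside $E_0$ contains a nonempty link. Flow from $N$ therefore enters links outside $E_0$ only during faults, at a total rate $\omega\le(\eta+\Sigma)\bar p\le2\Sigma\bar p$. Conservation at the nodes of $N$ gives
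\[
\frac d{dt}|q|=\eta\,\mathbf 1_{o\notin N}-\sum_{e\in E_+}F_e+\omega ,
\]
where $o$ is the origin.

The set $E_+$ is nonempty, since it contains the last nonempty link of some route. If $o\in N$, the derivative is thus at most $2\Sigma\bar p-\gamma<0$. If $o\notin N$, then $E_+$ contains all links entering $N$, and the derivative is at most $\eta-C+2\Sigma\bar p$. This is negative under the hypothesis of part 1.

For part 2, let $o\notin N$. If $\sum_{e\in E_+}F_e\ge C+\gamma$, the derivative is again at most $2\Sigma\bar p-\gamma$. Otherwise, $E_+$ consists exactly of the links entering $N$, and they form a minimum cut. No link then leaves $N$, and all links inside $N$ are empty. So $\omega=0$, and the derivative is $\eta-C<0$.

In both cases, a fluid limit of initial mass $1$ loses a fixed amount by time $t_*=1/(2\Sigma)$. By the ergodic theorem and compactness, there are $\kappa,n_0>0$ such that $\mathrm E|q(t_*n)|^2\le(1-\kappa)n^2$ whenever $n=|q(0)|\ge n_0$. We conclude by the usual sampling argument (cf.\ \cite{DM}). Put $t_0=0$ and $t_{j+1}=t_j+t_*\max\{|q(t_j)|,n_0\}$. The conditional mean increment of $|q|^2$ over step $j$ is at most $-\kappa|q(t_j)|^2+O(1)$, and the integral of $|q|$ over that step is $O(|q(t_j)|^2+1)$. Summing over the $O(t+1)$ steps that begin before time $t$ gives \eqref{stable}.

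For part 3, let $\eta\ge C/2$. While all sensors are faulty, the splitting ratios are positive constants and the dynamics are monotone. By comparison with an empty start at demand $C/2$, each such period of length at least $1$ sends a fixed positive mass into the backward link. That link therefore has long-run inflow at least some $\zeta>0$, independent of $\eta$. The links with an endpoint on the origin side then gain mass at long-run rate at least $\eta+\zeta-C$. Hence $\eta^*\le\max\{C/2,C-\zeta\}$.\hfill$\square$

\section{Concluding remarks}\label{sec:concluding}

When routes are fixed at departure, global stability and throughput optimality with perfect sensors guarantee no positive fraction of the capacity under recurrent faults, however reliable the sensors are. A resilience guarantee for general networks must therefore use additional structure. Section~\ref{sec:resilience} gives two examples of such structure.

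Three questions remain open. The first is whether the discontinuity can occur for logit routing with a single OD pair. The second is whether it can occur for generic capacities, or for the exponential flow function of \cite{XJ}; our proof of nominal stability uses the fact that $y$ attains its capacity at a finite density. The third is how large the drop can be when routes are compared by travel time, since our construction uses short links whose densities respond strongly to small queues.

\section*{Appendix}
\subsection*{Existence and uniqueness of trajectories}

Let $A_{e,r}(t)$ be the cumulative inflow of route $r$ to link $e$, extended to $t\in[-1,0]$ to record the initial vehicles in their order. Put $A_e=\sum_rA_{e,r}$. The cumulative outflow solves $\dot D_e=f_e((A_e-D_e)/\ell_e)$ with $D_e(0)=0$. FIFO means that $D_{e,r}(t)=A_{e,r}(t')$ for any $t'\le t$ with $A_e(t')=D_e(t)$.

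Suppose that two inflows satisfy $\sum_r|A_{e,r}-\tilde A_{e,r}|\le\Delta$ up to time $t$. Since $f_e$ is nondecreasing, the comparison principle gives $|D_e(t)-\tilde D_e(t)|\le\Delta$. Let $t'$ and $t''$ be the corresponding entry times. The functions $\tilde A_{e,r}$ are nondecreasing, so
\[
\sum_r|D_{e,r}(t)-\tilde D_{e,r}(t)|\le\Delta+|\tilde A_e(t')-\tilde A_e(t'')|\le3\Delta .
\]
By induction in topological order, $x(t)$ is a Lipschitz function, in the supremum norm, of the cumulative route admissions on $[0,t]$. In each mode, the rates \eqref{logit} are bounded and Lipschitz in $x$. Picard iteration for the cumulative admissions thus gives a unique global trajectory for every path of the mode. This trajectory depends only on the past of the mode, so the mode together with the ordered link contents is a Markov process.

\end{document}
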